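# On the Local Saturation Effect of Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang and Lin proved that kernel ridge regression (KRR) learns no non-zero smooth target faster than $n^{-2/(2+\beta)}$. For Matérn kernels of Sobolev order $s$, we determine how much of this lower bound survives when the error is measured on a ball of the input space. If $s$ is not an integer, the bound fails and is replaced by a second, sharp saturation level $n^{-4/(4+\beta)}$. If $s$ is an integer, there is no second level, and the error can come arbitrarily close to order $1/n$. For the Laplace kernel, the answer therefore depends on the parity of the dimension.

## 1 Introduction

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. observations with input distribution $\mu$ and regression function $f^*(x)=\mathbb E[y\mid x]$. Given a reproducing kernel Hilbert space (RKHS) $\mathcal H$, the KRR estimator is
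$$
\hat f_\lambda=\arg\min_{f\in\mathcal H}\Big(\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal H}^2\Big).
$$
Suppose the eigenvalues of the kernel have order $i^{-1/\beta}$. Li, Zhang and Lin (2023) showed that the squared $L^2(\mu)$ error of KRR is then at least of order $n^{-2/(2+\beta)}$. Unlike a minimax bound, this holds for *every fixed non-zero* smooth target.

The exponent is optimal, but the theorem does not say where the error is located. This matters when predictions are needed only in a subregion, as under covariate shift. We therefore ask whether every non-zero target saturates on every ball and, if not, what lower bound is true there.

For the Matérn kernel of Sobolev order $s$ in dimension $d$, we have $\beta=d/(2s)$, and the answer is as follows.

- For $s\notin\mathbb N$, every non-zero smooth target has error at least of order $n^{-4/(4+\beta)}$ on every ball. This rate is attained by targets that can uniformly approximate any continuous function on the ball.
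- For $s\in\mathbb N$, no lower bound $\omega_n/n$ with $\omega_n\to\infty$ holds for all targets.
- The source exponent $\alpha\ge2$ of the global theorem becomes $\alpha\ge3$ in the local theorem. For general designs, the number $3$ cannot be lowered.

### 1.1 Related work

The closest result is that of Li, Zhang and Lin (2023). It has been extended to vector-valued outputs (Meunier et al., 2024), to filters of higher qualification (Li et al., 2024), and to large dimensions (Lu et al., 2024). Sanz-Alonso (2026) tracks lengthscales in Matérn regression. Long et al. (2024) and Wenzel (2026) study saturation without noise. These works measure the error on the whole domain.

For local losses, Tuo and Zou (2024) find the order of the pointwise variance and of the worst-case bias over an RKHS ball. Hou and Li (2026) show that the worst-case pointwise bias can change under an equivalent RKHS norm. Those bias lower bounds concern a class of targets, whereas ours hold target by target. The rapid spatial decay of one-dimensional spline weights is classical (Silverman, 1984; Nychka, 1995), and our integer case rests on the same mechanism. To our knowledge, the second saturation level is new.

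Our main analytic tool is the *antilocality* of fractional powers of $1-\Delta$ (Segal and Goodman, 1965; Murata, 1973). Our density arguments follow the duality method of Ghosh, Salo and Uhlmann (2020); see also Dipierro, Savin and Valdinoci (2017).

**Notation.** We write $X=(x_1,\dots,x_n)$ and $k_x=k(x,\cdot)$. The Lebesgue $L^2$ norms on the whole space and on a set $B$ are $\|\cdot\|$ and $\|\cdot\|_B$. The symbols $O_{\mathbb P}$ and $\Omega_{\mathbb P}$ denote upper and lower bounds in probability. Positive constants $c,C$ do not depend on $n$ or $\lambda$.

## 2 Brief review of the saturation effect

### 2.1 Regression over Matérn spaces

Let $\mathbb M$ be $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Balls on the torus are embedded Euclidean balls. Fix $s>d/2$ and put
$$
A=(1-\Delta)^s,\qquad \mathcal H=H^s(\mathbb M),\qquad \|f\|_{\mathcal H}=\|A^{1/2}f\|,\qquad \beta=\frac d{2s}.
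$$
The reproducing kernel satisfies $Ak_x=\delta_x$, and $k(x,x)=\kappa^2$ is constant. It is the Matérn kernel of smoothness $s-d/2$, periodized on the torus. On $\mathbb R^d$, the choice $s=(d+1)/2$ gives a multiple of the Laplace kernel $e^{-|x-y|}$.

Let $\mu$ have compact support $\mathcal X$ and bounded density $p$. Define $Tg=\int k_x\,g(x)\,d\mu(x)$. This operator acts on both $L^2(\mu)$ and $\mathcal H$, and
$$
\langle Tg,w\rangle_{\mathcal H}=\int gw\,d\mu,\qquad\text{that is,}\qquad ATg=pg. \tag{1}
$$

### 2.2 The saturation effect

Smoothness is measured by the spaces $[\mathcal H]^\alpha=T^{\alpha/2}L^2(\mu)$. We identify each element of $[\mathcal H]^1$ with its minimum-norm extension to $\mathbb M$. Thus $[\mathcal H]^1$ is the closure of $T\mathcal H$ in $\mathcal H$, which is the closed span of $\{k_x:x\in\mathcal X\}$. Moreover, $[\mathcal H]^2=TL^2(\mu)$ and $[\mathcal H]^3=T[\mathcal H]^1=T\mathcal H$.

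A **tuning** is a deterministic positive sequence $\lambda=\lambda(n)\to0$.

**Proposition 2.1** (Li, Zhang and Lin, 2023, Theorem 3.1). *Consider a Hölder continuous kernel on a compact set, with eigenvalues of order $i^{-1/\beta}$. Suppose the conditional noise variance is bounded below and $0\ne f^*\in[\mathcal H]^2$. Then every tuning satisfies*
$$
\mathbb E\big[\|\hat f_\lambda-f^*\|_{L^2(\mu)}^2\mid X\big]=\Omega_{\mathbb P}\big(n^{-2/(2+\beta)}\big).
$$

We study the same estimator under the local risk
$$
R_B(\lambda)=\mathbb E\big[\|\hat f_\lambda-f^*\|_B^2\mid X\big].
$$
We say that the **local rate** on $B$ is $r_n$ if $R_B=\Omega_{\mathbb P}(r_n)$ for every tuning and $R_B=O_{\mathbb P}(r_n)$ for some tuning.

## 3 Main results

The following two assumptions hold throughout.

**Assumption 1 (Design).** The distribution $\mu$ has compact support and a bounded density $p$, with $p\ge p_0>0$ on an open ball $U$. The test region $B$ is an open ball with $\overline B\subset U$.

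**Assumption 2 (Noise).** For $\mu$-almost every $x$, we have $0<\sigma_-^2\le\operatorname{Var}(y\mid x)\le\sigma_+^2<\infty$.

Neither $p$ nor the boundary of $\mathcal X$ needs to be smooth.

**Theorem 3.1 (Second saturation level).** *Let $s\notin\mathbb N$ and $0\neq f^*\in[\mathcal H]^3$.*

*(i) There is $c>0$ such that, for every tuning, with probability tending to one,*
$$
R_B(\lambda)\ge c\,n^{-4/(4+\beta)}.
$$

*(ii) If $Af^*\not\equiv0$ on $B$, the local rate is $n^{-2/(2+\beta)}$. If $Af^*=0$ on a neighbourhood of $\overline B$, the local rate is $n^{-4/(4+\beta)}$.*

*(iii) The restrictions to $\overline B$ of targets of the latter kind are dense in $C(\overline B)$.*

*If $\mathbb M=\mathbb T^d$ and $p\ge p_0$ everywhere, then (i) and (ii) hold for all $0\ne f^*\in[\mathcal H]^2$.*

**Theorem 3.2 (No second level at integer order).** *Let $s\in\mathbb N$.*

*(i) Let $f^*\in[\mathcal H]^2$. If $Af^*\not\equiv0$ on $B$, the local rate is $n^{-2/(2+\beta)}$. If $Af^*=0$ on a neighbourhood of $\overline B$, some tuning gives $R_B=O_{\mathbb P}((\log n)^d/n)$.*

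*(ii) Suppose $p$ is smooth on $U$. There is a single non-zero $f^*\in\bigcap_\alpha[\mathcal H]^\alpha$ such that, for every sequence $\omega_n\to\infty$, some tuning gives $R_B=O_{\mathbb P}(\omega_n/n)$.*

The difference is already visible when the function to be learned on $B$ is zero.

**Corollary 3.3 (Laplace kernel).** *Let $s=(d+1)/2$, and let $0\ne f^*\in[\mathcal H]^2$ vanish on a neighbourhood of $\overline B$. If $d$ is odd, some tuning gives $R_B=O_{\mathbb P}((\log n)^d/n)$. If $d$ is even, the local rate is $n^{-(2d+2)/(3d+2)}$.*

Finally, the lower bound really needs the target to be smooth: a rougher target can be learned faster on $B$.

**Theorem 3.4 (The exponent 3 is sharp).** *Let $s\notin\mathbb N$ and $\mathbb M=\mathbb R^d$. There are a design satisfying Assumption 1, a non-zero $f^*\in\bigcap_{\alpha<3}[\mathcal H]^\alpha$, and a tuning such that $n^{4/(4+\beta)}R_B\to0$ in probability along a subsequence.*

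**Remark 3.5.** By (1), the condition $Af^*=0$ says that the source $T^{-1}f^*$ vanishes locally. For any $x\in U$, exactly one case of Theorem 3.1(ii) applies to all sufficiently small balls around $x$. The faster targets lie in a proper linear subspace, although they are locally dense by (iii).

The second level depends on the kernel, and not only on the space $H^s$. Remark B.5 shows this, and also shows that the condition $\lambda(n)\to0$ cannot be dropped.

### 3.1 Sketch of the proof

Complete proofs are in Appendices A–D. Put $b_\lambda=\lambda(T+\lambda)^{-1}f^*$. In the relevant range of $\lambda$, we show that
$$
R_B(\lambda)\asymp\|b_\lambda\|_B^2+\lambda^{-\beta}/n.
$$

**The bias term.** Write $f^*=Tg$. If $g$ does not vanish on $B$, then $\|b_\lambda\|_B\asymp\lambda$. If it does, then
$$
\lambda^{-2}p\,b_\lambda\longrightarrow-Ag\quad\text{as distributions on }B.
$$
For non-integer $s$, antilocality says that $g$ and $Ag$ cannot both vanish on $B$ unless $g=0$ everywhere. So at most one order of the bias can cancel, and an interior estimate gives the matching upper bound. For integer $s$, the operator $A$ is differential, and the bias decays exponentially away from the support of $g$.

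**The variance term.** We bound $\langle k_x,(T_X+\lambda)^{-1}k_x\rangle_{\mathcal H}$ above and below by multiples of $\lambda^{-\beta}$, where $T_X$ is the empirical version of $T$. Comparing these bounds at $\lambda$ and at a large multiple of $\lambda$ gives the variance at every point of $B$.

## 4 An explicit example

Take the uniform design on $\mathbb T^d$ and put $\eta=(2\pi)^d\lambda$. For a smooth target,
$$
b_\lambda=\eta A(1+\eta A)^{-1}f^*=\eta Af^*-\eta^2A^2f^*+O(\eta^3).
$$
Let $\psi\ge0$ be a non-zero smooth function vanishing near $\overline B$. For the periodized Laplace kernel, the theorems give the following local rates.

| Target | $d=2$ | $d=3$ |
|---|---|---|
| $\psi$ | $n^{-3/4}$ | $O((\log n)^3/n)$ |
| $A^{-1}\psi$ | $n^{-6/7}$ | $O((\log n)^3/n)$ |
| $A^{-2}\psi$ | $n^{-3/4}$ | $n^{-8/11}$ |

The second target cancels the first term of the expansion on $B$. The third cancels the second term, but the first returns because $A^{-1}\psi>0$.

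## 5 Conclusion

The saturation lower bound of KRR does not localize. For Matérn kernels of non-integer order, its sharp local replacement is $n^{-4/(4+\beta)}$. At integer order, the local error can be arbitrarily close to parametric. We have not determined the fastest local rate for $2\le\alpha<3$ under general designs; Theorem 3.4 shows only that the second level fails there along a subsequence.

## A Basic facts in RKHS

For $0<\lambda\le1$, put $h=\lambda^{1/(2s)}$ and
$$
E_\lambda(w)=\big(\|w\|^2+\lambda\|w\|_{\mathcal H}^2\big)^{1/2}.
$$
Then
$$
h^r\|w\|_{H^r}\le E_\lambda(w)\quad(0\le r\le s),\qquad |w(x)|^2\le C\lambda^{-\beta}E_\lambda(w)^2. \tag{2}
$$
The first inequality follows from Plancherel's theorem and $a^r\le1+a^s$. The second follows from Fourier inversion, Cauchy–Schwarz, and $\int(1+\lambda(1+|\xi|^2)^s)^{-1}d\xi\le C\lambda^{-\beta}$. On the torus, the integral is a sum.

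The operator $A$ is pseudodifferential of order $2s$. We use three standard consequences (Hörmander, 1985, §18.1). For $\chi,\tilde\chi\in C_c^\infty$ and all real $r,r'$:

- **(P1)** Multiplication by $\chi$ is bounded on $H^r$.
- **(P2)** The commutator $[A,\chi]=A\chi-\chi A$ is bounded from $H^r$ to $H^{r-2s+1}$.
- **(P3)** If $\tilde\chi=1$ near $\operatorname{supp}\chi$, then $\chi A(1-\tilde\chi)$ and $(1-\tilde\chi)A\chi$ are bounded from $H^r$ to $H^{r'}$.

For $f\in\mathcal H$, let $w=\lambda(T+\lambda)^{-1}f$. By (1) and the spectral theorem,
$$
pw+\lambda Aw=\lambda Af,\qquad \|w\|_{\mathcal H}\le\|f\|_{\mathcal H},\qquad \|w\|_{L^2(\mu)}^2\le\lambda\|f\|_{\mathcal H}^2. \tag{3}
$$
If $f\in[\mathcal H]^1=(\ker T)^\perp$, then also $w\to0$ in $\mathcal H$ as $\lambda\to0$.

## B Proof of the main theorems

### B.1 Bias-variance decomposition

Put $\underline\lambda=n^{-1/(2+\beta)}$.

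**Proposition B.1.** *Let $f^*\in\mathcal H$. For every tuning, with probability tending to one,*
$$
R_B(\lambda)\asymp\|b_\lambda\|_B^2+\frac{\lambda^{-\beta}}n\quad\text{if }\lambda\ge\underline\lambda,
\qquad
R_B(\lambda)\ge cn^{-2/(2+\beta)}\quad\text{if }\lambda<\underline\lambda.
$$
*The constants do not depend on the tuning.*

The rewriting of the variance and the use of its monotonicity below come from Li, Zhang and Lin (2023). Tuo and Zou (2024) obtain the order of the pointwise variance under different design assumptions.

*Proof.* Let $T_Xw=n^{-1}\sum_iw(x_i)k_{x_i}$. Since $\mathbb E\|T_X-T\|_{\rm HS}^2\le\kappa^4/n$ and $n\underline\lambda^2\to\infty$, the event
$$
G=\{\|T_X-T\|_{\rm op}\le\underline\lambda/2\}
$$
has probability tending to one. On $G$,
$$
\tfrac12(T+t)\preceq T_X+t\preceq\tfrac32(T+t)\qquad\text{for all }t\ge\underline\lambda. \tag{4}
$$

Averaging over the noise gives $R_B=\|\hat b\|_B^2+\mathbf{Var}$, where $\hat b=\lambda(T_X+\lambda)^{-1}f^*$ and
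$$
\mathbf{Var}=\frac1{n^2}\sum_i\operatorname{Var}(y_i\mid x_i)\int_B\langle k_{x_i},(T_X+\lambda)^{-1}k_x\rangle_{\mathcal H}^2\,dx
\asymp\frac1n\int_Bv_x(\lambda)\,dx.
$$
Here $v_x(t)=\langle k_x,T_X(T_X+t)^{-2}k_x\rangle_{\mathcal H}$.

*The variance term.* Define
$$
\ell_x(t)=\langle k_x,(T_X+t)^{-1}k_x\rangle_{\mathcal H}=\sup_{w\ne0}\frac{w(x)^2}{\langle w,(T_X+t)w\rangle_{\mathcal H}}.
$$
We claim that on $G$, for $x\in B$ and $\underline\lambda\le t\le1$,
$$
c_1t^{-\beta}\le\ell_x(t)\le C_1t^{-\beta}. \tag{5}
$$
For the upper bound, fix $\chi\in C_c^\infty(U)$ equal to one on $B$. By (2), (P1) and $p\ge p_0$ on $U$,
$$
w(x)^2\le Ct^{-\beta}E_t(\chi w)^2\le Ct^{-\beta}\langle w,(T+t)w\rangle_{\mathcal H}.
$$
For the lower bound, let $w$ be a fixed smooth bump rescaled to radius $h=t^{1/(2s)}$, with $w(x)=1$. Then $\|w\|_{L^2(\mu)}^2\le Ch^d$. Interpolation between integer Sobolev orders gives $t\|w\|_{\mathcal H}^2\le Ch^d$. Since $h^d=t^\beta$, both bounds in (5) now follow from (4).

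For $z\ge0$ and $K>1$,
$$
\frac K{z+Kt}-\frac1{z+t}=\frac{(K-1)z}{(z+Kt)(z+t)}\le\frac{Kz}{(z+t)^2}.
$$
Hence, for $\underline\lambda\le t\le1/K$,
$$
Kv_x(t)\ge K\ell_x(Kt)-\ell_x(t)\ge(c_1K^{1-\beta}-C_1)t^{-\beta}.
$$
Because $\beta<1$, we can fix $K$ so that the last constant is positive. Also $v_x\le\ell_x$. Thus, for large $n$, we have $\mathbf{Var}\asymp\lambda^{-\beta}/n$ when $\lambda\ge\underline\lambda$.

The function $v_x$ is non-increasing. When $\lambda<\underline\lambda$, we therefore get $\mathbf{Var}\ge c\underline\lambda^{-\beta}/n=cn^{-2/(2+\beta)}$.

*The bias term.* Let $\lambda\ge\underline\lambda$. The resolvent identity gives
$$
\hat b-b_\lambda=(T_X+\lambda)^{-1}(T-T_X)b_\lambda.
$$
On $G$, (4) gives $\|T^{1/2}(T_X+\lambda)^{-1}\|_{\rm op}^2\le2/\lambda$. By independence and (3),
$$
\mathbb E\|(T-T_X)b_\lambda\|_{\mathcal H}^2\le\frac{\kappa^2}n\|b_\lambda\|_{L^2(\mu)}^2\le\frac{C\lambda}n.
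$$
Since $\|w\|_B^2\le p_0^{-1}\|T^{1/2}w\|_{\mathcal H}^2$, it follows that $\mathbb E[\mathbf 1_G\|\hat b-b_\lambda\|_B^2]\le C/n$. As $\lambda\to0$, we conclude that $\|\hat b-b_\lambda\|_B^2=o_{\mathbb P}(\lambda^{-\beta}/n)$. This error is absorbed by the variance. ∎

**Corollary B.2.** *Let $m\ge1$. If $\|b_\lambda\|_B\ge c\lambda^m$ for all small $\lambda$, every tuning gives $R_B\ge c'n^{-2m/(2m+\beta)}$ with probability tending to one. If $\|b_\lambda\|_B\le C\lambda^m$ for all small $\lambda$, the tuning $\lambda=n^{-1/(2m+\beta)}$ gives $R_B=O_{\mathbb P}(n^{-2m/(2m+\beta)})$.*

*Proof.* The minimum of $\lambda^{2m}+\lambda^{-\beta}/n$ has the stated order. The stated tuning attains this order and is at least $\underline\lambda$. Values $\lambda<\underline\lambda$ are covered by the second bound in Proposition B.1. ∎

### B.2 Bounds for the bias term

**Lemma B.3.** *For any $s>d/2$, if $f^*\in[\mathcal H]^2$ and $Af^*\not\equiv0$ on $B$, then $\|b_\lambda\|_B\asymp\lambda$ as $\lambda\to0$.*

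*Proof.* Writing $f^*=Tg$ gives $\|b_\lambda\|_{L^2(\mu)}\le\lambda\|g\|_{L^2(\mu)}$, which proves the upper bound. For the lower bound, choose $\varphi\in C_c^\infty(B)$ with $\langle f^*,\varphi\rangle_{\mathcal H}\ne0$. By (3),
$$
\lambda^{-1}\int p\,b_\lambda\varphi=\langle f^*-b_\lambda,\varphi\rangle_{\mathcal H}\longrightarrow\langle f^*,\varphi\rangle_{\mathcal H}\neq 0.
$$
Now apply Cauchy–Schwarz to the integral. ∎

**Lemma B.4.** *Let $s\notin\mathbb N$, and let $f^*\ne0$ satisfy either smoothness hypothesis of Theorem 3.1. If $Af^*=0$ on $B$, then $\|b_\lambda\|_B\ge c\lambda^2$ for small $\lambda$. If $Af^*=0$ near $\overline B$, then also $\|b_\lambda\|_B\le C\lambda^2$.*

*Proof.* Write $f^*=Tg$ and $u_\lambda=b_\lambda/\lambda=(T+\lambda)^{-1}Tg$. Then
$$
pu_\lambda+\lambda Au_\lambda=pg. \tag{6}
$$
We first show that
$$
u_\lambda\to g\text{ in }L^2(\mathbb M),\qquad \sup_{0<\lambda\le1}E_\lambda(u_\lambda)<\infty. \tag{7}
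$$
If $f^*\in[\mathcal H]^3$, take $g\in[\mathcal H]^1$. Then $u_\lambda\to g$ in $\mathcal H$ and $\|u_\lambda\|_{\mathcal H}\le\|g\|_{\mathcal H}$, which gives (7).

In the torus case, the norms of $L^2(\mu)$ and $L^2(\mathbb M)$ are equivalent, and $T$ is injective by (1). The spectral theorem gives the convergence in (7) and the bound $\|u_\lambda\|_{L^2(\mu)}^2+\lambda\|u_\lambda\|_{\mathcal H}^2\le\|g\|_{L^2(\mu)}^2$.

Since $Af^*=pg$, the function $g$ vanishes on $B$. It is non-zero because $f^*\ne0$. By antilocality (Lemma D.1), there is $\varphi\in C_c^\infty(B)$ with $\int gA\varphi\ne0$. Testing (6) against $\varphi$ and using $A\varphi\in L^2$ yields
$$
\lambda^{-2}\int p\,b_\lambda\varphi=-\int u_\lambda A\varphi\longrightarrow-\int gA\varphi\ne0.
$$
Cauchy–Schwarz gives the lower bound.

If $pg=0$ near $\overline B$, apply Lemma C.1(i) to (6) with $F=0$. Together with (7), it gives $\|u_\lambda\|_B\le C\lambda$. ∎

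### B.3 Proof of Theorem 3.1

Parts (i) and (ii) follow from Lemmas B.3 and B.4 and Corollary B.2.

For (iii), take an open ball $W$ with $\overline W\subset U\setminus\overline B$. For $g\in C_c^\infty(W)$, the target $Tg$ belongs to $[\mathcal H]^3$, and $ATg=pg$ vanishes near $\overline B$.

Suppose a finite signed measure $\nu$ on $\overline B$ annihilates all these targets. Put $w=\int k_x\,d\nu(x)\in\mathcal H$. Then
$$
0=\int Tg\,d\nu=\langle Tg,w\rangle_{\mathcal H}=\int pgw\qquad\text{for all }g\in C_c^\infty(W).
$$
Thus $w=0$ on $W$. Also $Aw=\nu$ vanishes on $W$. Lemma D.1 gives $w=0$, hence $\nu=0$. Density follows from the Hahn–Banach and Riesz representation theorems. ∎

### B.4 Proof of Theorem 3.2 and Corollary 3.3

*Part (i).* The first assertion follows from Lemma B.3 and Corollary B.2. For the second, (3) gives $pb_\lambda+\lambda Ab_\lambda=0$ near $\overline B$ and $E_\lambda(b_\lambda)\le C$. Lemma C.1(ii) then gives $\|b_\lambda\|_B\le Ce^{-c/h}$. Choose $h=c/\log n$. The squared bias is $O(n^{-2})$ and $\lambda^{-\beta}=h^{-d}=O((\log n)^d)$, so Proposition B.1 proves the claim.

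*Part (ii).* On $U$, the operator $D=p^{-1}A$ is differential with smooth coefficients. By (1), $TD\varphi=\varphi$ for $\varphi\in C_c^\infty(U)$. In particular, $C_c^\infty(U)\subset[\mathcal H]^\alpha$ for every $\alpha$.

Fix $0\ne\psi\in C_c^\infty(U\setminus\overline B)$ and $0<\varepsilon<\min(1,\|\psi\|)$. Choose a non-decreasing sequence $a_j\ge\max(1,\|D^j\psi\|_{H^j})$, and set $t_j=\varepsilon4^{-j}/a_j$ for $j\ge1$. For a set $J$ of positive integers, define
$$
\psi_J=\prod_{j\in J}(1+t_jD)\psi:=\psi+\sum_{i\ge1}e_i(J)D^i\psi,
$$
where $e_i(J)$ is the $i$th elementary symmetric function of $(t_j)_{j\in J}$.

Among $i$ distinct indices, the largest is at least $i$. Since $\sum_jt_j\le1$, this gives
$$
e_i(J)\le\sum_{j\ge i}t_j\le\varepsilon2^{-i}/a_i.
$$
The series therefore converges in every Sobolev norm. Its sum is supported in $\operatorname{supp}\psi$, and $\|\psi_J-\psi\|\le\varepsilon$, so $\psi_J\ne0$.

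Take $f^*=\psi_{\mathbb N}$. For every $j$,
$$
f^*=(1+t_jD)\psi_{\mathbb N\setminus\{j\}}=(T+t_j)D\psi_{\mathbb N\setminus\{j\}}.
$$
Hence $b_{t_j}=t_jD\psi_{\mathbb N\setminus\{j\}}$ vanishes on $B$. Choose $\lambda(n)=t_{j(n)}$, where $j(n)\to\infty$ so slowly that eventually $\lambda\ge\underline\lambda$ and $\lambda^{-\beta}\le\omega_n$. Proposition B.1 finishes the proof.

*The corollary.* For odd $d$, the operator $A$ is differential, so $Af^*=0$ near $\overline B$ and part (i) applies. For even $d$, Lemma D.1 gives $Af^*\not\equiv0$ on $B$. Lemma B.3 and Corollary B.2 then apply with $\beta=d/(d+1)$. ∎

### B.5 Proof of Theorem 3.4

We construct a finite measure $\mu$ and normalize it at the end. Normalization rescales $T$ and $\lambda$ by the same constant and leaves the sets $[\mathcal H]^\alpha$ unchanged.

Fix an open ball $V$ with $\overline B\subset V$ and $\overline V\subset U$. Choose pairwise disjoint closed balls $W_0,W_1,\dots$ in a bounded subset of $\mathbb R^d\setminus\overline U$. Let $K_j=\overline U\cup W_0\cup\dots\cup W_j$, and let $P_j$ be the orthogonal projection in $\mathcal H$ onto the closed span of $\{k_x:x\in K_j\}$. Note that $P_jw=w$ on $K_j$.

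*Step 1: the sources.* Set $g_0=P_0\psi_0$ for some non-zero $\psi_0\in C_c^\infty(\operatorname{int}W_0)$. By Lemma C.2, we can successively choose $\psi_j\in C_c^\infty(\operatorname{int}W_j)$ so that, with $d_j=P_j\psi_j$ and $g_j=g_{j-1}+d_j$,
$$
\|Ag_j\|_V\le1/j.
$$
By construction, $g_j\in\operatorname{Ran}P_j$, $g_j=0$ on $U$, and $d_j=0$ on $K_{j-1}$.

*Step 2: the weights.* Let $\mu_j$ have density one on $K_0$, density $\varepsilon_i$ on $W_i$ for $1\le i\le j$, and density zero elsewhere. Let $T_j$ be its integral operator, and put
$$
u^{(j)}_t=(T_j+t)^{-1}T_jg_j.
$$
We choose $\varepsilon_1,t_1,\varepsilon_2,t_2,\dots$ in this order, with both sequences positive and decreasing.

Put $a_j=2^j(1+\|d_j\|_{\mathcal H})$. Choose $\varepsilon_j\le a_j^{-2j}$ so small that
$$
\|u^{(j)}_{t_i}-u^{(j-1)}_{t_i}\|_{\mathcal H}\le2^{-j}t_i\qquad(1\le i<j). \tag{8}
$$
This is possible because $T_j\to T_{j-1}$ in operator norm and $T_jg_j\to T_{j-1}g_{j-1}$ in $\mathcal H$ as $\varepsilon_j\to0$.

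The support of $\mu_j$ is $K_j$. Hence $w_t=g_j-u^{(j)}_t=t(T_j+t)^{-1}g_j$ tends to zero in $\mathcal H$ as $t\to0$. On $V$, it solves $w_t+tAw_t=tAg_j$ and equals $-u^{(j)}_t$. Lemma C.1(i) gives
$$
\|u^{(j)}_t\|_B\le Ct\big(1/j+E_t(w_t)\big),
$$
with $C$ independent of $j$. Choose $t_j\le1/j$ so small that
$$
\|u^{(j)}_{t_j}\|_B\le2Ct_j/j. \tag{9}
$$

*Step 3: the limit.* Let $\mu=\lim_j\mu_j$. It has compact support and a bounded density equal to one on $U$. Since $d_j$ vanishes on $K_{j-1}$,
$$
\|d_j\|_{L^2(\mu)}\le\varepsilon_j^{1/2}\|d_j\|\le a_j^{1-j}.
$$
For $0\le\theta<1$, Hölder's inequality in the eigenbasis of $T$ gives
$$
\|d_j\|_{[\mathcal H]^\theta}\le\|d_j\|_{L^2(\mu)}^{1-\theta}\|d_j\|_{\mathcal H}^\theta\le a_j^{1-j(1-\theta)}.
$$
These bounds are summable. Thus $g=g_0+\sum_jd_j$ belongs to $[\mathcal H]^\theta$ for every $\theta<1$, and $g=g_j$ on $K_j$. The target $f^*=Tg$ belongs to $[\mathcal H]^\alpha$ for every $\alpha<3$. It is non-zero because $Af^*=pg\neq 0$.

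We have $T_j\to T$ in operator norm and $T_jg_j=T(g\mathbf 1_{K_j})\to f^*$ in $\mathcal H$. Summing (8) and using (9) therefore gives
$$
\|b_{t_j}\|_B\le(2C/j+2^{-j})t_j^2\le C't_j^2/j.
$$

Now normalize $\mu$ and rescale the $t_j$ accordingly. Set $n_j=\lceil j^2t_j^{-4-\beta}\rceil$, and choose a tuning with $\lambda(n_j)=t_j$ for large $j$. Then $t_j\ge n_j^{-1/(2+\beta)}$. Along this subsequence, Proposition B.1 gives $R_B=O_{\mathbb P}(t_j^4/j^2)$. Consequently,
$$
n_j^{4/(4+\beta)}R_B=O_{\mathbb P}\big(j^{-2\beta/(4+\beta)}\big),
$$
which tends to zero in probability. ∎

**Remark B.5.** Two further hypotheses of Theorem 3.1 cannot be removed.

*The condition $\lambda(n)\to0$.* Take the uniform design on the torus, $0<\lambda_0\le1$, and a smooth $\psi\ne0$ vanishing on $B$. For $f^*=(T+\lambda_0)\psi$, the bias $b_{\lambda_0}=\lambda_0\psi$ vanishes on $B$. The upper estimates in the proof of Proposition B.1 give $R_B(\lambda_0)=O_{\mathbb P}(1/n)$. This estimator is not globally consistent.

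*The Matérn norm.* On $\mathbb R^d$, multiply $k(x,y)$ by $(\zeta*\zeta)(x-y)$, where $\zeta\ne0$ is smooth, even, and supported in $\{|x|\le r/2\}$. The new spectral density is a multiple of $(1+|\xi|^2)^{-s}*\hat\zeta^2$. By Peetre's inequality, it is comparable to $(1+|\xi|^2)^{-s}$. The RKHS is therefore $H^s$ with an equivalent norm, and the proof of Proposition B.1 is unchanged.

Given an integer $m\ge1$ and $0\ne\psi\in C_c^\infty(U\setminus\overline B)$, choose $r$ with $mr<\operatorname{dist}(B,\operatorname{supp}\psi)$. For the new operator $T$ and the non-zero target $f^*=T^m\psi$,
$$
b_\lambda=\lambda\sum_{j=0}^{m-1}(-\lambda)^jT^{m-1-j}\psi+(-\lambda)^m\lambda(T+\lambda)^{-1}\psi.
$$
Each application of $T$ enlarges supports by at most $r$, so the sum vanishes on $B$. Thus $\|b_\lambda\|_B\le C\lambda^m$, and some tuning gives $R_B=O_{\mathbb P}(n^{-2m/(2m+\beta)})$. For $m\ge3$, this beats the second level.

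## C Approximation lemmas

### C.1 Interior estimates

**Lemma C.1.** *Let $V$ be open with $\overline B\subset V\subset U$, and let $0<\lambda\le1$. Suppose $w\in\mathcal H$ satisfies $pw+\lambda Aw=\lambda F$ on $V$, where $F\in L^2(V)$.*

*(i) We have $\|w\|_B\le C\lambda\big(\|F\|_V+E_\lambda(w)\big)$.*

*(ii) If $s\in\mathbb N$ and $F=0$, then $\|w\|_B\le Ce^{-c/h}E_\lambda(w)$.*

*The constants depend only on $\mathbb M,s,B,V$ and $p_0$.*

*Proof.* (i) Take $\chi,\tilde\chi\in C_c^\infty(V)$ with $\tilde\chi=1$ near $\operatorname{supp}\chi$. The function $\chi^2w$ is an $\mathcal H$-limit of test functions on $V$, so we may test the equation against it. This gives
$$
\int p\chi^2w^2+\lambda\|\chi w\|_{\mathcal H}^2=\lambda\int F\chi^2w+\lambda\big\langle[A,\chi]w,\chi w\big\rangle, \tag{10}
$$
where the last bracket is the pairing of $H^{-s}$ with $H^s$. The left side is at least $\min(p_0,1)E_\lambda(\chi w)^2$.

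In the commutator, split $w=\tilde\chi w+(1-\tilde\chi)w$. Since $[A,\chi](1-\tilde\chi)=-\chi A(1-\tilde\chi)$, (P3) bounds the contribution of the second part by $C\lambda\|w\|\|\chi w\|$. With $\gamma=\min(1,s)$, (P2) and (2) bound the contribution of the first part by
$$
C\lambda\|\tilde\chi w\|_{H^{s-\gamma}}\|\chi w\|_{H^s}\le Ch^\gamma E_\lambda(\tilde\chi w)E_\lambda(\chi w).
$$
Therefore
$$
E_\lambda(\chi w)\le Ch^\gamma E_\lambda(\tilde\chi w)+C\lambda\big(\|F\|_V+\|w\|\big).
$$
Iterate this inequality along fixed nested cutoffs $\chi_0,\dots,\chi_N$, where $\chi_0=1$ on $B$ and $N\gamma\ge2s$. Since $h^{N\gamma}\le\lambda$ and $E_\lambda(\chi_Nw)\le CE_\lambda(w)$, part (i) follows.

(ii) We use the classical hole-filling argument; compare Hangelbroek, Narcowich and Ward (2010). For integer $s$,
$$
\langle v,w\rangle_{\mathcal H}=\sum_{|a|\le s}c_a\int\partial^av\,\partial^aw
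$$
with constants $c_a>0$. Let $B_r$ be concentric balls with $B=B_{r_0}$ and $\overline{B_{r_1}}\subset V$ for some $r_1>r_0$. Define
$$
Q(r)=\sum_{|a|\le s}h^{2|a|}\int_{B_r}|\partial^aw|^2.
$$
For $r_0\le r\le r_1-h$, choose $\chi\in C_c^\infty(B_{r+h})$ equal to one on $B_r$, with $|\partial^a\chi|\le Ch^{-|a|}$ for $|a|\le s$. By (2) and (10),
$$
Q(r)\le CE_\lambda(\chi w)^2\le Ch^{2s}\big(\langle\chi w,\chi w\rangle_{\mathcal H}-\langle w,\chi^2w\rangle_{\mathcal H}\big).
$$
The integrands on the right cancel outside $B_{r+h}\setminus B_r$. On this shell, Leibniz's rule bounds each term, including the factor $h^{2s}$, by $Ch^{|a|+|a'|}|\partial^aw||\partial^{a'}w|$ with $|a|,|a'|\le s$. Hence
$$
Q(r)\le C\big(Q(r+h)-Q(r)\big),\qquad\text{so}\qquad Q(r)\le\frac C{1+C}\,Q(r+h).
$$
Iterate $\lfloor(r_1-r_0)/h\rfloor$ times and use $Q(r_1)\le CE_\lambda(w)^2$. ∎

### C.2 Approximation by minimum-norm extensions

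**Lemma C.2.** *Use the notation of Section B.5, with $s\notin\mathbb N$. If $w\in\mathcal H$ vanishes on $U$, then $(Aw)|_V\in L^2(V)$. For each $j$, the set*
$$
\{(AP_j\psi)|_V:\psi\in C_c^\infty(\operatorname{int}W_j)\}
$$
*is dense in $L^2(V)$.*

*Proof.* Fix $\chi\in C_c^\infty(U)$ equal to one near $\overline V$. If $w=0$ on $U$, then $w=(1-\chi)w$, and (P3) gives the first claim.

Let $\varphi\in L^2(V)$, extended by zero, be orthogonal to the displayed set. By (P3), the function $z=A^{-1}(1-\chi)A\varphi$ belongs to $\mathcal H$, and
$$
\int_V\varphi\,Aw=\langle w,z\rangle_{\mathcal H}\qquad\text{whenever }w\in\mathcal H\text{ vanishes on }U.
$$
Taking $w=P_j\psi$ gives $\langle\psi,P_jz\rangle_{\mathcal H}=0$ for all admissible $\psi$. Thus $AP_jz=0$ on $\operatorname{int}W_j$.

Put $v=\varphi-z+P_jz\in L^2$. Then $v=\varphi$ on $K_j$, so $v=0$ on $W_j$. Also $Av=\chi A\varphi+AP_jz$ vanishes on $\operatorname{int}W_j$. Lemma D.1 gives $v=0$, and hence $\varphi=0$. ∎

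## D Auxiliary results

The following antilocality property is known (Segal and Goodman, 1965; Murata, 1973). We include a proof covering both choices of $\mathbb M$, following the heat semigroup argument of Feizmohammadi et al. (2021).

**Lemma D.1.** *Let $s>0$ be a non-integer. If $w\in L^2(\mathbb M)$ and both $w$ and the distribution $Aw$ vanish on a non-empty open set, then $w=0$.*

*Proof.* Convolution with a narrow, compactly supported mollifier preserves the hypotheses on a smaller open set $V$. We may therefore assume that $w$ belongs to every Sobolev space. On the torus, regard $w$ as a periodic function on $\mathbb R^d$.

Put $L=1-\Delta$, fix $x\in V$, and let $F(t)=(e^{-tL}w)(x)$. Each $L^jw$ is bounded and vanishes near $x$. The Gaussian formula for the heat kernel thus gives
$$
|F^{(j)}(t)|\le C_je^{-t-c/t}\qquad(t>0).
$$

Choose an integer $m>s$ and put $\theta=m-s$. For every integer $j\ge0$, locality of $L$ gives
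$$
0=(L^jAw)(x)=(L^{-\theta}L^{m+j}w)(x)=\frac{(-1)^{m+j}}{\Gamma(\theta)}\int_0^\infty t^{\theta-1}F^{(m+j)}(t)\,dt.
$$
Integrate by parts $m+j$ times. The boundary terms vanish, and the resulting factor $(\theta-1)\cdots(\theta-m-j)$ is non-zero because $\theta\notin\mathbb Z$. After the substitution $\tau=1/t$, we obtain
$$
\int_0^\infty\tau^j\,\tau^{s-1}F(1/\tau)\,d\tau=0\qquad\text{for all }j\ge0.
$$
The Laplace transform of $\tau^{s-1}F(1/\tau)$ is analytic on $\{\operatorname{Re}z>-c\}$, and all its derivatives at zero vanish. Hence $F\equiv0$.

It follows that $e^{-L}w$ vanishes on $V$. This function is real analytic, so it vanishes everywhere. The Fourier multiplier of $e^{-L}$ has no zeros, so $w=0$. ∎
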